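# PYTHAGOREAN ENTAILMENT CONES: TRANSITIVITY FROM RANDOM FITS TO POSITIVE EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperbolic entailment cones are nested so that every embedding is transitive. Nesting forces an infeasible ball at the origin and exponentially shrinking apertures. Recent relaxed cones remove the ball but admit violations of transitivity. We show that in high dimension a random embedding fitted to positive edges can avoid these violations. For every training graph, the probability that three nodes violate transitivity is controlled by one explicit index of their radii. In the worst case over graphs, it is exponentially small in the dimension if the index is positive, tends to $1/2$ if the index is zero, and tends to $1$ if the index is negative. The index is always positive when $\tanh t\,\tan\psi$ is finite and non-increasing, where $\psi$ is the aperture at distance $t$ from the origin. This holds for the maximum-entropy cones exactly when $2\le q<\infty$, and for new cones with infinite capacity and no infeasible ball.

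For all cones meeting this condition we prove a learning theorem. Take a directed acyclic graph on $N$ nodes with bounded degree and depth. Draw its points independently from a rotation-invariant prior on a shell that reaches close enough to the origin, and condition on fitting the edges. In dimension $O(\log N)$, the cones then predict exactly the transitive closure with high probability. This includes hierarchies that the original cones cannot represent in any dimension. The results concern sampled embeddings rather than gradient descent, and the constants in the learning theorem are large.

## 1 INTRODUCTION

Taxonomies, concept graphs and image–text collections carry a partial order, of which a learner sees only some edges. Entailment cones (Ganea et al., 2018) supply the missing edges geometrically. Each concept is a point of hyperbolic space, its descendants lie in a cone at that point, and the cones are nested. Any embedding that fits the observed edges therefore contains their transitive closure. The same construction underlies hyperbolic vision-language models (Desai et al., 2023).

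Anonymous (2027) identified the cost of nesting. Every nontrivial nested family is undefined on a ball around the origin, and its total aperture, or *capacity*, vanishes as that ball shrinks. They proposed maximum-entropy cones $\psi_q$, which have no such ball and allow transitivity to fail within a budget. These cones often perform much better. However, the budget bounds only how far a descendant can fall outside a cone. It no longer guarantees that an unobserved edge is predicted, which was the purpose of nesting.

In this paper, we ask whether that guarantee needs nesting. Nesting protects against a chain whose steps all turn in the same direction, so that their angles add. Independent steps in high dimension are nearly orthogonal, and their angles combine by the spherical Pythagorean theorem. The difficulty is that the steps of a fitted embedding are dependent. A node may have many parents, the undirected training graph may have many cycles, and the number of nodes may be exponential in the dimension.

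We show that, for a random fit to positive edges, this dependence can only bend a chain in the harmless direction (Theorem 3.2). Three results follow.

- **A sharp criterion.** One index $\kappa$ of three radii determines the worst-case probability of a violation in high dimension, including its exponential rate (Theorem 3.4).
- **Cones that meet it.** The index is positive whenever $\tanh t\,\tan\psi$ is finite and non-increasing (Theorem 4.2). Table 1 lists the consequences. In particular, $q=2$ is a threshold among the maximum-entropy cones.
- **Exact learning.** With these cones and a sufficiently wide radial prior, a random fit to the edges of a hierarchy of bounded degree and depth recovers the whole order, with no false positives, in dimension $O(\log N)$ (Theorem 5.1). Neither negative examples nor the levels of the nodes are supplied.

Table 1: Worst-case probability that three nodes with fixed radii violate transitivity in a random fit to positive edges, as the dimension grows.

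| Cones | Infeasible ball | Capacity | Violation probability |
|---|---|---|---|
| Ganea et al. (2018) | yes | finite | $0$ |
| $\psi_q$, $1\le q<2$ | no | finite | tends to $1$ for some radii |
| $\psi_q$, $2\le q<\infty$ | no | finite | exponentially small for all radii |
| $\psi_\infty$ (clipped aperture) | no | finite | tends to $1/2$ for some radii |
| Equation (6) | no | infinite | exponentially small for all radii |

## 2 BACKGROUND

### 2.1 Related work

Existing transitivity guarantees for cones hold for every configuration of points. Yu et al. (2024) and Gao et al. (2026) obtain them for regions of other shapes. Anonymous (2027) keeps geodesic cones and bounds the size of violations. Suzuki et al. (2019) identified the original cones with containment of spherical caps, which exposes them to the obstructions for sphere orders of Felsner et al. (1999) and Meyer (2026). Gokhale et al. (2026) study the dimension in which an embedding of a known reachability relation exists. We study whether a typical fit to the edges finds that relation. Generalization from adjacent pairs has been analyzed for total orders by Lippl et al. (2024). Modeling a learner as a random consistent hypothesis is classical (Seung et al., 1992).

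Our main probabilistic tool is the monotonicity of pair densities in spin $O(n)$ models, due to Cohen-Alloro & Peled (2017, Theorem 1.3) and based on the reflections of Wolff (1989). We apply it after conditioning on all angles to one node.

The closest deterministic result concerns the correlation matrix of largest determinant under lower bounds on its entries. Its inverse is an M-matrix (Slawski & Hein, 2015; Lauritzen et al., 2019), so it satisfies the path-product inequality $G_{xz}\ge G_{xy}G_{yz}$ (Johnson & Smith, 1999). That matrix has rank $N$. Theorem 3.2 is a probabilistic counterpart in every dimension $n\ge3$, with an error independent of $N$. Appendix E uses a walk expansion as in Malioutov et al. (2006), and the sampler of Proposition 5.2 is a stochastic relative of the coordinate methods of Slawski & Hein (2015).

### 2.2 Hyperbolic space and the Klein model

We work in hyperbolic space of curvature $-1$ and dimension $n\ge3$. In the Klein model, the point at distance $t>0$ from the origin in the unit direction $u$ is $x=ru$, where $r=\tanh t$. We call $r$ the **radius**. Geodesics are straight segments.

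An **aperture** is a function $\psi(r)\in(0,\pi/2]$. Let $\Xi(x,y)$ be the hyperbolic angle at $x$ between the outward ray and the geodesic to $y$. We write $x\to y$ if $y=x$ or $\Xi(x,y)\le\psi(r_x)$, and call $\to$ the **predicted relation**. The entailment loss is $\max(0,\Xi-\psi)$. A **violation** is a triple with $x\to y\to z$ and $x\not\to z$. Set

$$A(r):=r\tan\psi(r),\qquad g(r):=\frac{A(r)}{\sqrt{1-r^2}}=\sinh t\,\tan\psi .$$

The Klein metric scales radial vectors by $(1-r^2)^{-1}$ and tangential vectors by $(1-r^2)^{-1/2}$. The cone at $x$ is therefore a Euclidean circular cone whose half-angle $\varphi$ satisfies $r\tan\varphi=g(r)$. Hence $ru\to r'u'$ if and only if $r\le r'$ and $\langle u,u'\rangle\ge c(r,r')$, where $c=c(r,r')\in(0,1]$ is the unique solution of

$$c=\frac r{r'}+\frac r{g(r)}\sqrt{1-c^2}. \tag{1}$$

Here $1/g=0$ when $\psi=\pi/2$, and $c<1$ when $r<r'$.

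The cones are nested exactly when $\sinh t\,\sin\psi$ is non-increasing, and their capacity is $\int\sin\psi\,dt$ (Ganea et al., 2018; Anonymous, 2027). For $K>0$ let $s=\sinh t/(2K)$. The original cones have $\sin\psi=1/s$ on $s\ge1$. The maximum-entropy cones have

$$\sin\psi_q=\frac{P_q(s)}s,\qquad P_q(s)=\int_0^s e^{-(\Gamma(1+1/q)v)^q}\,dv,\qquad P_\infty(s)=\min(s,1).$$

## 3 RANDOM FITS AND THE TRANSITIVITY INDEX

An embedding assigns a point $r_xu_x$ to each of $N\ge2$ nodes. Write $G_{xy}=\langle u_x,u_y\rangle$.

**Definition 3.1** (Attractive distribution). A distribution on embeddings is **attractive** if, given the radii, the directions have density proportional to $\prod_{\{x,y\}}F_{xy}(G_{xy})$ with respect to the uniform measure. Each $F_{xy}$ must be bounded, nonnegative and non-decreasing, and may depend on the radii. The law of the radii is arbitrary.

The main example is the **posterior** of a directed acyclic graph with edge set $E$. Draw the radii from a prior and the directions independently and uniformly, and condition on $x\to y$ for all $(x,y)\in E$. By (1), the factors are indicators of $G_{xy}\ge c(r_x,r_y)$.

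Gibbs distributions at any temperature are also attractive if each term of the loss is nonnegative and non-decreasing in the angle between two directions. The entailment loss of a positive edge has this property whenever $r_x<r_y$.

**Theorem 3.2** (Conditional alignment). *Under any attractive distribution, for distinct nodes $x,y,z$ define $\xi_{xyz}\in[-1,1]$ by*

$$G_{xz}=G_{xy}G_{yz}+\xi_{xyz}\sqrt{(1-G_{xy}^2)(1-G_{yz}^2)}. \tag{2}$$

*Given all radii and all inner products with $u_y$, the variable $\xi_{xyz}$ stochastically dominates a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. In particular, for $0\le k\le1$,*

$$\Pr(\xi_{xyz}<-k\mid\text{radii})\le\tfrac12(1-k^2)^{(n-2)/2}. \tag{3}$$

The proof is given in Appendix A. The bound does not involve the number of nodes, the graph or the temperature. We now measure how negative $\xi$ must be to produce a violation.

**Definition 3.3** (Transitivity index). For $r_1<r_2<r_3$, put $c_{ij}=c(r_i,r_j)$ and $s_{ij}=(1-c_{ij}^2)^{1/2}$. The **index** of these radii is

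$$\kappa(r_1,r_2,r_3):=\frac{c_{12}c_{23}-c_{13}}{s_{12}s_{23}}. \tag{4}$$

Nesting is the condition $\kappa\ge1$, which allows the two angles to add. The weaker condition $\kappa\ge0$ allows them to be the legs of a right spherical triangle.

**Theorem 3.4** (Four regimes). *Fix an aperture and radii $r_1<r_2<r_3$ with index $\kappa$. Let $V_n$ be the supremum, over all $N$ and all attractive distributions in dimension $n$, of the probability that three given nodes with these radii form a violation.*

1. *If $\kappa\ge1$, then $V_n=0$.*
2. *If $0<\kappa<1$, then $V_n\le\frac12(1-\kappa^2)^{(n-2)/2}$ and $V_n^{1/n}\to\sqrt{1-\kappa^2}$.*
3. *If $\kappa=0$, then $V_n\le\frac12$ and $V_n\to\frac12$.*
4. *If $\kappa<0$, then $V_n\to1$.*

*The posterior of the three-node path attains all these limits.*

**Corollary 3.5** (Logarithmic dimension). *Under an attractive distribution, suppose that every increasing triple of radii that occurs has index at least $k\in(0,1]$. Then the predicted relation is transitive with probability at least $1-N^3e^{-k^2(n-2)/2}$.*

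*Conversely, suppose some triple has index less than $1$. Then there is $c>0$ such that the posterior of $\lfloor N/3\rfloor$ disjoint paths with those radii has a violation with probability tending to $1$, as $N\to\infty$ with $3\le n\le c\log N$.*

Both proofs are given in Appendix B.

## 4 PYTHAGOREAN CONES

We next give a sufficient condition for a positive index that involves one radius at a time.

**Definition 4.1.** An aperture on $(0,1)$ is **Pythagorean** if $A=\tanh t\,\tan\psi$ is finite and non-increasing.

**Theorem 4.2** (Positivity of the index). *For a Pythagorean aperture and all $r_1<r_2<r_3$,*

$$\kappa(r_1,r_2,r_3)\ \ge\ \frac{g(r_1)}{g(r_2)}\left(\frac{r_1}{2+2A(r_1)}\right)^2>0. \tag{5}$$

The bound does not depend on $r_3$, so it controls chains of any length.

**Corollary 4.3.** *Take a Pythagorean aperture and an attractive distribution with all radii at least $a>0$. Put $k=\big(a/(2+2A(a))\big)^2$.*

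1. *If $g$ is non-increasing, the predicted relation is transitive with probability at least $1-N^3e^{-k^2(n-2)/2}$.*
2. *In general, for each $\ell>0$ the following holds with probability at least $1-N^3\exp(-e^{-2\ell}k^2(n-2)/2)$. Every chain $x_0\to\dots\to x_m$ whose steps each increase $t$ by at most $\ell$ satisfies $x_0\to x_m$.*

The proofs are given in Appendix C. Taking $A\equiv2K$ gives a closed form. In terms of the Poincaré norm $R=\tanh(t/2)$,

$$\psi=\arctan\Big(K\,\frac{1+R^2}{R}\Big), \tag{6}$$

whereas the original aperture is $\arcsin\big(K(1-R^2)/R\big)$. The cones (6) are defined at every point other than the origin. Their aperture never falls below $\arctan 2K$, so their capacity is infinite. Since $\sinh t\,\sin\psi$ is unbounded, they admit no finite budget in the sense of Anonymous (2027).

**Theorem 4.4** (The threshold $q=2$). *Let $K>0$.*

1. *For $2\le q<\infty$, the aperture $\psi_q$ is Pythagorean and $g$ is non-increasing.*
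2. *For $1\le q<2$ and any $r_2<r_3$, the index is negative for all sufficiently small $r_1$.*
3. *For $q=\infty$, the index is zero whenever $r_2$ lies in the clipped region $s\le1$.*

The proof is given in Appendix D.

Apertures that stay bounded below, as in (6), depend on negative curvature. In Euclidean space, (1) and Theorem 3.4 hold for all $r>0$ with $g=r\tan\varphi$, and the situation is different.

**Proposition 4.5** (Euclidean cones must shrink). *Suppose Euclidean cones with half-angles $\varphi(r)\in(0,\pi/2)$ on $[r_1,\infty)$ have nonnegative index for all triples. Then $\tan\varphi(r)=O(r^{-1/2})$ as $r\to\infty$.*

The proof is given in Appendix C.

**Discussion** Corollary 4.3 has an inner radius $a$, but the aperture is chosen independently of it. Moving closer to the origin costs dimension and leaves the capacity unchanged.

Anonymous (2027, Table 9) measured violation rates of 28–29% for $q=\infty$ and 5–9% for $q=2$ on two datasets with many multi-parent nodes. This ordering agrees with Theorem 4.4. Those experiments use dimension five and negative examples, so our theorems do not apply to them, and they show no failure for $q=1$.

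## 5 LEARNING A HIERARCHY FROM ITS EDGES

Transitivity ensures that every true relation is predicted. We now show that a random fit also predicts no false ones. A directed acyclic graph has **degree** at most $\Delta$ if each node meets at most $\Delta$ edges, and **depth** at most $L$ if each directed path has at most $L$ edges. An embedding **recovers** the graph if $x\to z$ holds exactly when $z$ is reachable from $x$.

**Theorem 5.1** (Exact recovery). *Fix a Pythagorean aperture, $b\in(0,1)$ and integers $\Delta,L\ge1$. There is $a_0>0$ such that, for every probability measure $\nu$ whose support is an interval $[a,b]$ with $0<a\le a_0$, there is $C$ with the following property.*

*Take any directed acyclic graph on $N$ nodes of degree at most $\Delta$ and depth at most $L$, and let $n\ge C\log N$. Under the posterior whose prior radii are independent with law $\nu$, with probability at least $1-e^{-n/C}$:*

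1. *the embedding recovers the graph;*
2. *every unreachable pair has entailment loss greater than $\gamma:=\pi/2-\psi(a)>0$.*

*The same bound holds after further conditioning on any set of unreachable pairs having loss at least $\gamma$.*

The proof is given in Appendix E. The last assertion covers fits that also use negative examples with a small margin.

The prior treats all nodes alike, and the levels of the hierarchy emerge from the conditioning. A node has the most available directions when its radius is far from those of both its parents and its children, so the radii spread out geometrically. Correlations then propagate along walks in the graph. A walk that crosses an edge backwards carries too little correlation to create a relation.

When the radii are assigned by depth, a local algorithm finds such an embedding. Let $d(x)$ be the length of the longest directed path ending at $x$. A **sweep** visits each node once and redraws its direction uniformly among the directions that satisfy its incident edges. If these have measure zero, the node is left unchanged.

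**Proposition 5.2** (Boundedly many sweeps). *Fix a Pythagorean aperture and $b,\Delta,L$ as above. There are $\lambda\in(0,1)$, $j$ and $C$ with the following property. For any graph as in Theorem 5.1 and $n\ge C\log N$, set $r_x=b\lambda^{L-d(x)}$ and start from independent uniform directions. After $j$ sweeps, the embedding recovers the graph with probability at least $1-e^{-n/C}$.*

For forests, the new cones need no bound on degree or depth.

**Proposition 5.3** (All forests). *Use the cones (6) with $K=1/2$. There is an absolute constant $C$ such that, for every rooted forest on $N$ nodes and $n\ge C\log N$, the posterior with $t_x=3(d(x)+1)$ recovers the forest with probability at least $1-e^{-n/C}$.*

The proofs are given in Appendices F and G.

**Comparison with the original cones** No method of training gives the conclusion of Theorem 5.1 for the original cones. For them $r\sin\varphi$ is constant, so (1) gives $\arccos c(r,r')=\varphi(r)-\varphi(r')$. Thus $x\to y$ exactly when the spherical cap of center $u_x$ and radius $\pi/2-\varphi(r_x)$ lies in the corresponding cap of $y$ (Suzuki et al., 2019). Enlarge all caps by the same small amount, and regard them as caps centered on the equator of a sphere of one more dimension. Stereographic projection from a pole turns them into Euclidean balls.

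For large $m$, the product order on $\{1,\dots,m\}^3$ is not a containment order of balls in any dimension (Felsner et al., 1999). Meyer (2026) proves the same for the 64 subsets of a six-element set. The cover graphs of both orders have degree at most six, and Theorem 5.1 applies to them.

## 6 CONCLUSION

For random fits to positive edges, the sign of the index (4) decides whether transitivity holds in high dimension. Cones of positive index can have infinite capacity and no infeasible ball, and Pythagorean cones learn every hierarchy of bounded degree and depth in logarithmic dimension.

Three limitations remain. Theorem 3.2 does not cover general negative or contrastive terms. We analyze sampling and not gradient descent, and we report no experiments. Finally, the proof of Theorem 5.1 takes $\log(1/a_0)$ of order $L^2\log(2\Delta)$, and its constant $C$ is correspondingly large.

## A PROOF OF THEOREM 3.2

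Let $W_d$ be a coordinate of a uniform unit vector in $\mathbb R^d$, $d\ge2$. A cap of angular radius $\arcsin s$ has normalized measure $\mu_d(s)$ proportional to

$$\int_0^s\frac{v^{d-2}\,dv}{\sqrt{1-v^2}}=s^{d-1}\int_0^1\frac{v^{d-2}\,dv}{\sqrt{1-s^2v^2}}.$$

Since $\mu_d(1)=1/2$, it follows that

$$\mu_d(s)/s^{d-1}\text{ is non-decreasing in }s,\qquad \Pr(W_d\ge k)\le\tfrac12(1-k^2)^{(d-1)/2}\quad(0\le k\le1). \tag{7}$$

The next lemma is the result of Cohen-Alloro & Peled (2017). We include a proof because our factors vary from pair to pair.

**Lemma A.1.** *Let unit vectors $v_1,\dots,v_m\in\mathbb R^d$, $d\ge2$, have density proportional to $\prod_{i<j}F_{ij}(\langle v_i,v_j\rangle)$, with bounded, nonnegative, non-decreasing factors. Then $\langle v_1,v_2\rangle$ stochastically dominates $W_d$.*

*Proof.* Integrating the product over $v_3,\dots,v_m$ gives a function $f(\langle v_1,v_2\rangle)$, by orthogonal invariance. We show that $f$ is non-decreasing.

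Take unit vectors with $\langle v_1,v\rangle>\langle v_1,v'\rangle$, and put $e=(v-v')/\|v-v'\|$. Reflection in $e^\perp$ exchanges $v$ and $v'$, and both $\langle v_1,e\rangle$ and $\langle v,e\rangle$ are positive. Write $v_i=v_i^\perp+\chi_im_ie$ with $v_i^\perp\perp e$, $m_i\ge0$ and $\chi_i=\pm1$. Then $\chi_1=1$, and the choices $v_2=v$ and $v_2=v'$ differ only in having $\chi_2=1$ or $\chi_2=-1$.

Fix all $v_i^\perp$ and $m_i$. Under the uniform measure, $\chi_3,\dots,\chi_m$ are independent fair signs. By monotonicity, each factor has the form $\alpha_{ij}+\beta_{ij}\mathbf 1[\chi_i=\chi_j]$ with $\alpha_{ij},\beta_{ij}\ge0$. Expand the product. Each term is a nonnegative multiple of the indicator that $\chi$ is constant on the components of some graph. If $1$ and $2$ lie in different components, the average of this term does not depend on $\chi_2$. Otherwise the term vanishes when $\chi_2=-1$. Hence $f(\langle v_1,v\rangle)\ge f(\langle v_1,v'\rangle)$.

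The law of $\langle v_1,v_2\rangle$ therefore has a non-decreasing density with respect to the law of $W_d$, which implies stochastic domination. □

*Proof of Theorem 3.2.* Condition on the radii, on $u_y$, and on $G_{iy}$ for all $i\ne y$. Almost surely $|G_{iy}|<1$. Write

$$u_i=G_{iy}u_y+\sqrt{1-G_{iy}^2}\;v_i,\qquad v_i\perp u_y,\quad\|v_i\|=1.$$

Under the uniform measure, the $v_i$ are conditionally independent and uniform on the unit sphere of $u_y^\perp$. The factors involving $y$ are now constants. Every other factor equals

$$F_{ij}\Big(G_{iy}G_{jy}+\sqrt{(1-G_{iy}^2)(1-G_{jy}^2)}\,\langle v_i,v_j\rangle\Big),$$

which is non-decreasing in $\langle v_i,v_j\rangle$. Since $\xi_{xyz}=\langle v_x,v_z\rangle$, Lemma A.1 with $d=n-1$ gives the domination, and (7) gives (3). □

## B PROOFS OF THEOREM 3.4 AND COROLLARY 3.5

*Upper bounds.* If $x\to y\to z$, then $G_{xy}\ge c_{12}>0$ and $G_{yz}\ge c_{23}>0$. If also $\xi_{xyz}\ge-k$ with $k\ge0$, then (2) gives

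$$G_{xz}\ge c_{12}c_{23}-k\,s_{12}s_{23}=c_{13}+(\kappa-k)s_{12}s_{23}. \tag{8}$$

For $\kappa\ge0$, a violation therefore requires $\xi_{xyz}<-\kappa$. This is impossible if $\kappa\ge1$, and otherwise (3) bounds its probability.

*Lower bounds.* Take the posterior of the path with edges $(x,y)$ and $(y,z)$ and the given radii. Given $u_y$, the directions $u_x$ and $u_z$ are independent and uniform on their caps. Thus $G_{xy}$, $G_{yz}$ and $\xi=\xi_{xyz}$ are independent, and $\xi$ has the law of $W_{n-1}$.

The density of $G_{xy}$ is proportional to $(1-v^2)^{(n-3)/2}$ on $[c_{12},1]$, and its logarithmic derivative is at most $-(n-3)c_{12}$. Hence $G_{xy}-c_{12}=O(1/n)$ in probability, and likewise for $G_{yz}-c_{23}$. A violation occurs exactly when $\xi<-k_n$, where

$$k_n=\frac{G_{xy}G_{yz}-c_{13}}{\sqrt{(1-G_{xy}^2)(1-G_{yz}^2)}}=\kappa+O(1/n)\quad\text{in probability}.$$

Since $\sqrt n\,\xi$ converges in law to a standard normal variable, the probability tends to $1$ for $\kappa<0$ and to $1/2$ for $\kappa=0$. For $0<\kappa<k<1$, it is at least $(1-o(1))\Pr(W_{n-1}<-k)$. By the formula for $\mu_d$, the $n$th root of this quantity tends to $\sqrt{1-k^2}$. Letting $k\downarrow\kappa$ proves Theorem 3.4. □

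*Proof of Corollary 3.5.* Related points of equal radius coincide, so the radii of a violation increase strictly. A union bound using (3) and (8) proves the first claim.

If $\kappa<1$, the violation probability of one path is positive for each $n\ge3$. By the limits above, it is at least $e^{-C'n}$ for some $C'>0$. Disjoint paths are independent, so the probability of no violation is at most $\exp(-\lfloor N/3\rfloor e^{-C'n})$. Take $c=1/(2C')$. □

## C PROOFS OF THEOREM 4.2, COROLLARY 4.3 AND PROPOSITION 4.5

**An identity valid in both geometries** Write $r=r_1$, $g=g(r_1)$ and $g'=g(r_2)$, and set

$$Y=r_2c_{12},\qquad w=r_2s_{12},\qquad \tau=r_3s_{23}/g',\qquad\rho=1+\tau,\qquad\sigma=\tau/\rho.$$

Equation (1) gives $Y=r+rw/g$ and $r_3c_{23}=\rho r_2$. Consequently,

$$r_3^2=\rho^2r_2^2+\tau^2g'^2,\qquad r_2^2-r^2=\frac wg\big(gw+r(Y+r)\big). \tag{9}$$

Put $Z_0=r_3c_{13}$ and $Z_1=r_3c_{12}c_{23}=\rho Y$. Both are at least $r$, and

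$$\kappa=\frac{r_2(Z_1-Z_0)}{\tau g'w}.$$

The function $H(Z)=(g/r)^2(Z-r)^2+Z^2-r_3^2$ is convex and strictly increasing on $[r,\infty)$. By (1), $H(Z_0)=0$. Since $(g/r)(Z_1-r)=\tau g+\rho w$,

$$H(Z_1)=(\tau g+\rho w)^2-\rho^2w^2-\tau^2g'^2=\tau\rho\big(2wg-\sigma(g'^2-g^2)\big). \tag{10}$$

In particular, $\kappa$ has the sign of $2wg-\sigma(g'^2-g^2)$.

*Proof of Proposition 4.5.* Let $r_3\to\infty$. By (9), $\tau\to\infty$, so $\sigma\to1$. Nonnegativity of $\kappa$ gives $g'^2\le g^2+2wg\le g^2+2r_2g$. Hence $\tan\varphi(r_2)=g'/r_2=O(r_2^{-1/2})$. □

*Proof of Theorem 4.2.* Let $A=A(r)$ and $A'=A(r_2)\le A$. Put $D=1-r^2$, $D'=1-r_2^2$ and $S=(r_2^2+A'^2)^{1/2}$.

Since $r_3<1$ and $1/\rho=1-\sigma$, equation (9) gives $r_2^2+\sigma^2g'^2\le(1-\sigma)^2$. This first implies $\sigma\le1-r_2\le D'$. After multiplication by $D'$, it rearranges to $\sigma^2S^2\le(D'-\sigma)^2$. Also $w^2\le1-Y^2\le D$. Therefore

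$$\sigma\le\frac{D'}{1+S},\qquad gw\le A,\qquad\sigma g^2\le A^2. \tag{11}$$

Next, by $A'\le A$, (9) and (11),

$$g'^2-g^2\le A'^2\Big(\frac1{D'}-\frac1D\Big)=\frac{A'^2}{A^2}\,\frac{g^2(r_2^2-r^2)}{D'}\le\frac{A'^2}{A^2}\,\frac{gw(A+2r_2)}{D'}\le\frac{gw(A'+2r_2)}{D'}.$$

We have $A'+2r_2\le\sqrt2S+1\le\frac32(1+S)$. Thus $\sigma(g'^2-g^2)\le\frac32gw$, and (10) gives $H(Z_1)\ge\tau\rho wg/2$. By (11),

$$H'(Z_1)=2\rho\Big(\frac{\sigma g^2+gw}r+Y\Big)\le2\rho\Big(\frac{A^2+A}r+r_2\Big)\le\frac{2\rho r_2(1+A)^2}{r^2}.$$

Convexity gives $Z_1-Z_0\ge H(Z_1)/H'(Z_1)$. Substituting in the formula for $\kappa$ proves (5). □

*Proof of Corollary 4.3.* The function $r/(2+2A(r))$ is increasing, so the squared factor in (5) is at least $k$. Part 1 follows from Corollary 3.5.

In general, $g(r_1)/g(r_2)\ge\cosh t_1/\cosh t_2\ge e^{-(t_2-t_1)}$. By (3) and (8), with the stated probability there is no violation $(x,y,z)$ with $t_y-t_x\le\ell$. On this event, downward induction on $i$, applied to the triples $(x_i,x_{i+1},x_m)$, gives $x_i\to x_m$. □

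## D PROOF OF THEOREM 4.4

For finite $q$, write $P=P_q$ and $p=P'=e^{-\beta s^q}$, where $\beta=\Gamma(1+1/q)^q$. Since $P(s)<s$, the function $g=2Ks\tan\psi_q$ is finite, and

$$(2K/g)^2=P(s)^{-2}-s^{-2}. \tag{12}$$

*Part 1.* The derivative of the right side of (12) is nonnegative exactly when $P(s)/s\ge p(s)^{1/3}$. For $q\ge2$, Jensen's inequality gives

$$\frac{P(s)}s=\int_0^1e^{-\beta s^qv^q}\,dv\ge e^{-\beta s^q/(q+1)}\ge p(s)^{1/3}.$$

So $g$ is non-increasing, and hence so is $A=g\sqrt{1-r^2}$.

*Part 2.* As $s\to0$, the right side of (12) is asymptotic to $2\beta s^{q-2}/(q+1)$. For $q<2$ this shows $g\to0$. Also $r/g\to0$, because $\psi_q\to\pi/2$. For fixed $r'$, equation (1) then gives $c(r,r')\to0$ and $c(r,r')\,g(r)/r\to1$. Hence $c_{12}/c_{13}\to1$ as $r_1\to0$. Since $c_{23}<1$ is fixed, eventually $c_{12}c_{23}<c_{13}$.

*Part 3.* Both $\psi(r_1)$ and $\psi(r_2)$ equal $\pi/2$. Thus $c_{ij}=r_i/r_j$ and $c_{12}c_{23}=c_{13}$. □

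## E PROOF OF THEOREM 5.1

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^n$. The following lemma describes a direction subject to a few constraints.

**Lemma E.1.** *Let $n\ge\Delta+2$ and $0<a\le1$. Let $\Pi\subset\mathbb R^n$ be defined by at most $\Delta$ inequalities $\langle u,v_i\rangle\ge c_i$, with unit vectors $v_i$ and $c_i\ge a$.*

1. *If $p\in\Pi$, $\|p\|\le1/2$ and $0<\zeta\le1/8$, then $\mu(\Pi)\ge(\zeta a)^\Delta\big(1-(\|p\|+2\zeta)^2\big)^{n/2}$.*
2. *Suppose the point $p$ of least norm in $\Pi$ has $\|p\|\le1/2$, and let $u$ have law $\mu$ conditioned on $\Pi$. For every unit vector $v$ and $0<\eta\le1/2$,*
$$\Pr(|\langle u-p,v\rangle|>\eta)\le Ce^{-n\eta^2/4},$$
*where $C$ depends only on $a,\Delta,\eta$.*

*Proof.* For part 1, we may assume there is at least one constraint. Project $p$ onto the span of the $v_i$, whose dimension is $d\le\Delta$. In this span, the ball of radius $\zeta a$ around $(1+\zeta)p$ lies in $\Pi$, and its points have norm at most $\|p\|+2\zeta$. The projection of $\mu$ onto the span has density proportional to $(1-\|y\|^2)^{(n-d-2)/2}$. This function is at most $1$, so the normalizing factor is at least the reciprocal of the volume of the unit $d$-ball. Integrating over the small ball proves the claim.

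For part 2, every $y\in\Pi$ satisfies $\|y\|^2\ge\|p\|^2+\|y-p\|^2$. Each of the two convex sets $\Pi\cap\{\pm\langle y-p,v\rangle\ge\eta\}$ thus lies in a half-space at distance at least $(\|p\|^2+\eta^2)^{1/2}$ from the origin. By (7), their total measure is at most $(1-\|p\|^2-\eta^2)^{(n-1)/2}$. Part 1 with $\zeta=\eta^2/8$ gives $\mu(\Pi)\ge(\zeta a)^\Delta(1-\|p\|^2-\eta^2/2)^{n/2}$. Divide the two bounds. □

**Constants** Set

$$M=1+\frac1{A(b)},\qquad B=12M\Delta,\qquad Q=(2M\Delta)^{L+1},\qquad\lambda=\frac1{4Q},\qquad a_0=b\,(\lambda B^{-2L})^{L+2}.$$

Note that $\lambda\le1/(16M^2\Delta^2)$. Since $g(r)\ge A(b)$ for $r\le b$, equation (1) gives

$$r/r'\le c(r,r')\le Mr/r'\qquad(r\le r'\le b). \tag{13}$$

In particular, all thresholds are at least $a$. Fix $0<\eta\le a/(8(\Delta+1))$.

An event is **likely** if it fails with probability at most $C_1N^3e^{-n/C_1}$, where $C_1$ does not depend on $n$, $N$ or the graph. It suffices to show that the conclusions are likely. The **ratio** of an edge $(x,y)$ is $r_x/r_y$, and $c_{xy}=c_{yx}$ denotes its threshold. We write $y\sim x$ for neighbors in either direction.

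**Step 1: Inner products are almost nonnegative.** By Lemma A.1, applied given the radii, and by (7), it is likely that $G_{xy}\ge-\eta$ for all $x,y$.

We will use the following consequence. Suppose the neighbors of $x$ have pairwise inner products at least $-1/(2\Delta)$, and all thresholds at $x$ are at most $h$. Then

$$p=2h\sum_{y\sim x}u_y\quad\text{satisfies all constraints at }x,\quad\text{and}\quad\|p\|\le2h\Delta. \tag{14}$$

**Step 2: It is likely that every edge has ratio at most $\lambda$.** Let $\alpha_x$ be the largest radius of a parent of $x$, or $a$ if there is none. Let $\beta_x$ be the smallest radius of a child, or $b$ if there is none. Put $m=\sqrt{\alpha_x/\beta_x}\ge a$. We first show that it is likely that, for each $x$, all edges at $x$ have ratio at most $Bm$.

Condition on all points other than $x$, and assume that they satisfy Step 1. If $Bm\ge1$, there is nothing to prove, so assume $Bm<1$. The conditional law of $r_x$ is proportional to $\mu(\Pi_r)\,\nu(dr)$ on $[\alpha_x,\beta_x]$, where $\Pi_r$ is the constraint set of $u_x$ at radius $r$.

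Let $r_0=\sqrt{\alpha_x\beta_x}$. The interval $I=[r_0/2,2r_0]$ lies in $[\alpha_x,\beta_x]$. For $r\in I$, all ratios at $x$ are at most $2m$, so all thresholds are at most $2Mm$. By (14) and Lemma E.1(1) with $\zeta=m$,

$$\mu(\Pi_r)\ge a^{2\Delta}\big(1-(Bm/2)^2\big)^{n/2}\qquad(r\in I).$$

The mass $\nu(I)$ is bounded below by a positive constant, because $I$ has length at least $a$ and $\nu$ has support $[a,b]$. If instead some ratio at $x$ exceeds $Bm$, then (13) and (7) give

$$\mu(\Pi_r)\le\big(1-(Bm)^2\big)^{(n-1)/2}.$$

As $Bm\ge a$, such radii have exponentially small conditional probability, uniformly in the conditioning. A union bound over $x$ proves the claim.

Write $\rho_x^-=\alpha_x/r_x$ and $\rho_x^+=r_x/\beta_x$, so that $m^2=\rho_x^-\rho_x^+$. The claim gives $\rho_x^-\ge B^{-2}\rho_x^+$ if $x$ has a child, and $\rho_x^+\ge B^{-2}\rho_x^-$ if $x$ has a parent.

Take an edge of ratio $\rho$. Extend it backwards through parents of largest radius and forwards through children of smallest radius, to a path $x_0,\dots,x_l$ from a source to a sink. Here $l\le L$. Consider the sequence

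$$a/r_{x_0},\quad r_{x_0}/r_{x_1},\quad\dots,\quad r_{x_{l-1}}/r_{x_l},\quad r_{x_l}/b.$$

Each step away from the chosen edge loses at most a factor $B^2$, so every term is at least $\rho B^{-2L}$. The product of the terms is $a/b$. Hence $(\rho B^{-2L})^{L+2}\le a_0/b$, that is, $\rho\le\lambda$.

**Step 3: Local equations.** From now on, condition on radii in $[a,b]$ for which all edge ratios are at most $\lambda$. Given the other directions, $u_x$ is uniform on the unit vectors in its constraint set. Let $p_x$ be the point of least norm in that convex set. If the other directions satisfy Step 1, then (14) gives $\|p_x\|\le2M\Delta\lambda\le1/(8\Delta)$. By Lemma E.1(2), it is likely that

$$|G_{xz}-\langle p_x,u_z\rangle|\le\eta,\quad\text{and hence}\quad|G_{xz}|\le\frac1{2\Delta},\qquad\text{for all }x\ne z. \tag{15}$$

The Gram matrix $\Gamma$ of the neighbors of $x$ then satisfies $\Gamma\succeq I/2$. Let $c=(c_{xy})_{y\sim x}$. The optimality conditions for $p_x$ are

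$$p_x=\sum_{y\sim x}\omega_yu_y,\qquad\omega\ge0,\qquad\Gamma\omega\ge c,\qquad\omega^\top(\Gamma\omega-c)=0. \tag{16}$$

They imply $\|\omega\|_2^2/2\le c^\top\omega$, so

$$\|\omega\|_2\le2M\lambda\sqrt\Delta,\qquad\|\omega\|_1\le2M\Delta\lambda\le1. \tag{17}$$

If $\omega_y>0$, then $c_{xy}=(\Gamma\omega)_y\ge\omega_y-\eta$ by Step 1. Thus $\omega_y\le c_{xy}+\eta$ for every $y\sim x$.

Let $T$ be the symmetric matrix with entries $c_{xy}$ on edges and $0$ elsewhere. Let $G^+$ be the entrywise positive part of $G$, and $J$ the all-ones matrix. By (15), entrywise,

$$G^+\le I+TG^++(\Delta+1)\eta J.$$

The row sums of $T$ are at most $M\Delta\lambda\le1/2$. Iterating gives

$$G_{xz}\le\sum_{l\ge1}(T^l)_{xz}+\frac a4\qquad(x\ne z). \tag{18}$$

**Step 4: There are no false positives.** Suppose $z$ is not reachable from $x$. Every walk from $x$ to $z$ in the undirected graph crosses $i\ge1$ edges backwards. Its forward runs have length at most $L$, so its length $l$ is less than $(i+1)(L+1)$.

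A forward step from $v$ to $v'$ has ratio $r_v/r_{v'}$. A backward step has ratio $r_{v'}/r_v\le\lambda^2r_v/r_{v'}$. By (13) and telescoping, the walk contributes at most $M^l\lambda^{2i}r_x/r_z$ to (18). There are at most $\Delta^l$ walks of length $l$ from $x$, and $\sum_{l<(i+1)(L+1)}(M\Delta)^l\le Q^{i+1}$. Since $r_x/r_z\ge a$,

$$G_{xz}\le\frac{r_x}{r_z}\sum_{i\ge1}Q^{i+1}\lambda^{2i}+\frac a4\le\frac{r_x}{8r_z}+\frac a4\le\frac{r_x}{2r_z}. \tag{19}$$

In Klein coordinates this implies $\langle z-x,x\rangle<0$, so $\Xi(x,z)>\pi/2$. A Pythagorean aperture is decreasing, so the loss exceeds $\pi/2-\psi(a)=\gamma$.

**Step 5: Every reachable pair is predicted.** All edges are predicted under the posterior. By Corollary 4.3(2) with $\ell=\operatorname{arctanh}b$, it is likely that all reachable pairs are predicted as well.

This proves assertions 1 and 2. The event in the final assertion contains the event on which they hold, so conditioning on it cannot lower their probability. □

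## F PROOF OF PROPOSITION 5.2

Take $\lambda$ from Appendix E and put $a=b\lambda^L$. All radii lie in $[a,b]$ and all edge ratios are at most $\lambda$. Steps 1, 3, 4 and 5 of Appendix E therefore apply to the posterior with these fixed radii.

By Theorem 4.2, all triples in $[a,b]$ have index at least some $k\in(0,1]$. Put $h=\min(k/4,a/2)$ and $\eta=h/(8(\Delta+1))$.

**A reference configuration** For $n\ge C\log N$, there is an embedding with Gram matrix $G^\circ$ that recovers the graph, satisfies (15) and (19), and has all $\xi_{xyz}\ge-k/2$. Indeed, each of these events is likely under the posterior.

Suppose $z\neq x$ is reachable from $x$ and $(x,z)$ is not an edge. Choose an intermediate node $y$. The two thresholds $c_{12},c_{23}$ are at most $M\lambda\le1/2$, so $s_{12}s_{23}\ge3/4$, and (8) gives

$$G^\circ_{xz}\ge c(r_x,r_z)+h. \tag{20}$$

**Contraction** Call a Gram matrix *small* if its off-diagonal entries are at most $1/(2\Delta)$ in absolute value. For small $G$ and $z\ne x$, put $\Phi_{xz}(G)=\langle p_x,u_z\rangle=\sum_{y\sim x}\omega_yG_{yz}$, with $\omega$ as in (16). The bounds (17) hold for every small matrix.

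Let $e=\max_{v,v'}|G_{vv'}-G^\circ_{vv'}|$. Conditions (16) for the two matrices imply $(\omega-\omega^\circ)^\top(\Gamma\omega-\Gamma^\circ\omega^\circ)\le0$. Therefore

$$\tfrac12\|\omega-\omega^\circ\|_2^2\le(\omega-\omega^\circ)^\top(\Gamma^\circ-\Gamma)\omega^\circ\le\Delta e\,\|\omega-\omega^\circ\|_2\|\omega^\circ\|_2.$$

With (17), this gives $\|\omega-\omega^\circ\|_1\le4M\Delta^2\lambda e$, and so

$$|\Phi_{xz}(G)-\Phi_{xz}(G^\circ)|\le\|\omega-\omega^\circ\|_1+\|\omega^\circ\|_1e\le6M\Delta^2\lambda e\le e/2.$$

**The sweeps** Fix $j\ge1$ with $2^{-j}<h/2$. By (7), the initial Gram matrix is likely to be small. If it is small before an update of $x$, then (14) and Lemma E.1(2) apply. Except with probability at most $CNe^{-n\eta^2/4}$, every new entry $G_{xz}$ is within $\eta$ of $\Phi_{xz}(G)$, and the matrix remains small. It is likely that this holds at all $jN$ updates.

By (15) for $G^\circ$, each updated entry then differs from its reference value by at most $e/2+2\eta$. An error bound $e_0\ge4\eta$ at the start of a sweep thus persists during the sweep and improves to $e_0/2+2\eta$ at its end. After $j$ sweeps the error is at most $2^{-j}+4\eta<h$.

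Every edge is satisfied by construction. The other reachable pairs are predicted by (20). For an unreachable pair, (19) gives $G_{xz}<r_x/(2r_z)+a/2\le r_x/r_z$, so it is not predicted. □

## G PROOF OF PROPOSITION 5.3

Here $A\equiv1$. Corollary 4.3(2), with $a=\tanh3$ and $\ell=3$, shows that all reachable pairs are predicted except with probability $N^3e^{-c(n-2)}$, where $c>0$ is absolute. It remains to exclude false positives.

For $r<r'$, write $D=1-r^2$, $D'=1-r'^2$ and $s(r,r')=(1-c(r,r')^2)^{1/2}$. The second identity in (9) applies to this pair, with $w=r's(r,r')$ and $g=D^{-1/2}$. By (11) and $r\le Y\le1$, we have $2r^2\le gw+r(Y+r)\le3$. Hence

$$\frac{D-D'}{3\sqrt D}\le s(r,r')\le\frac{\sqrt D}{2r^3}. \tag{21}$$

Let $z$ lie outside the subtree of $x$. If $r_z\le r_x$, then almost surely $x\not\to z$. Otherwise, condition on all directions outside that subtree. By rotation invariance, integrating over the proper descendants of $x$ contributes a constant. So $u_x$ is uniform on the cap allowed by its parent, or on the whole sphere if $x$ is a root.

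The event $x\to z$ requires $u_x$ to lie in a cap around $u_z$. By (21) and $r_x\ge\tanh3$, the angular radius of this cap has sine at most $\sqrt{D_x}$, where $D_x=1-r_x^2$.

If $x$ is a root, then $\sqrt{D_x}=1/\cosh3<1/2$. If $x$ has a parent $y$, then $\sqrt{D_x/D_y}\le2e^{-3}<1/10$, and (21) gives $s(r_y,r_x)\ge3\sqrt{D_x}$. In both cases (7) gives $\Pr(x\to z)\le2^{-(n-1)}$. A union bound over all pairs completes the proof. □
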